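# Iterative Weighted Majority Voting Can Reverse Almost Every Label: Error Rate Bounds under Arbitrary Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are often aggregated by alternating between estimating the workers' accuracies and taking a weighted vote. Li and Yu (2014) proposed a simple method of this kind, iterative weighted majority voting (IWMV). They bounded the error rate of its first step and left its final output open. We study the final output for binary labels under the one-coin Dawid–Skene model with an arbitrary task assignment.

Suppose that every item has normalized margin at least $t$, so that majority voting errs with probability at most $e^{-t^2/2}$, and that no item or worker has more than $\Delta$ labels. For $t\le c\sqrt{\ln\Delta}$, we construct instances in which every worker is better than chance and the first step is almost perfect, yet IWMV ends with an error rate close to one. Conversely, under a condition on the noise in the weights, which these instances satisfy, the error rate of every iterate is small on every assignment once $t\ge C\sqrt{\ln\Delta}$. A second construction shows that no constant margin suffices even when all items receive the same number of labels.

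## 1 Introduction

Large collections of images and texts are commonly labeled by many workers of unknown and uneven ability. Each item is shown to several workers, and their answers are combined. The simplest combination is majority voting. It ignores the differences between workers, so a standard refinement, going back to Dawid and Skene (1979), is to rate the workers against the current labels, vote again with the new ratings, and repeat.

Can this repetition spoil a vote that was already good? Li and Yu (2014) proved error rate bounds for fixed aggregation rules under a general task assignment. Optimizing their bound gave weights linear in the workers' accuracies, and iterating these weights gave IWMV. They analyzed one step of IWMV on a complete data matrix, and they closed by proposing an analysis of its final prediction.

Later guarantees for data-driven rules depend on the structure of the assignment. Zhang et al. (2016), Gao et al. (2016) and Lu and Zhou (2016) analyze EM and Lloyd-type iterations on complete or randomly sampled data. Karger et al. (2011) and Ok et al. (2018) analyze message passing on random regular graphs. Dalvi et al. (2013) and Ma et al. (2020) allow irregular assignments, but they use different algorithms, and their bounds involve spectral properties of the assignment. On the negative side, Lederman et al. (2026) show that Lloyd's algorithm can stay frozen at its initialization in high dimension. That prevents an improvement but does no harm to a good start.

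IWMV also resembles majority dynamics on a graph, where a few vertices can convert all the others (Berger, 2001). Those dynamics are nevertheless harmless on average. If the initial opinions are independently correct with probability $p>1/2$, then on any graph each vertex is correct with probability at least $p$ at all times (Tamuz and Tessler, 2015, Claim 3.8, based on Mossel et al., 2014). We show that IWMV has no such property, and we find the margin that protects it. The contributions are the following.

1. We construct correctly specified instances on which IWMV turns an error rate of at most $e^{-t^2}$ into one of at least $1-e^{-t^2}$. Every worker is better than chance, every item has margin at least $t$, and no item or worker has more than $e^{O(t^2)}$ labels.
2. We bound the error rate of all iterates of IWMV on an arbitrary assignment. The bound assumes neither expansion nor connectivity, and it does not depend on the total number of workers or items. Together with the construction, it places the critical margin at order $\sqrt{\ln\Delta}$.
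3. We show that the failure also occurs when every item has exactly $K$ labels and every worker has accuracy at least $\frac12+\frac{t}{2\sqrt K}$, however large the constant $t$ is.

We know of no earlier bound for the final output of IWMV on arbitrary assignments, and of no earlier example in which it reverses an accurate majority vote.

## 2 Background and formulation

### 2.1 Worker model and task assignment

There are $M$ workers and $N$ items, with true labels $y_j\in\{\pm1\}$. Worker $i$ labels a nonempty set $A_i$ of $n_i$ items, and $W_j$ is the set of workers who label item $j$. This is the case of Li and Yu's assignment probability matrix in which all entries are 0 or 1. Our upper bound applies to a random assignment after conditioning on it.

Given the true labels, the answers $Z_{ij}$ are independent, and $Z_{ij}=y_j$ with probability $w_i$. This is the homogeneous, or one-coin, Dawid–Skene model. We call $\mu_i=2w_i-1$ the *skill* of worker $i$, and we call the worker *perfect* if $\mu_i=1$. The variables $X_{ij}=Z_{ij}y_j$ are independent signs with means $\mu_i$. An *instance* is an assignment together with the skills.

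### 2.2 Aggregation rules

Let $x_j^{(r)}=+1$ if item $j$ is predicted correctly in round $r$, and $x_j^{(r)}=-1$ otherwise. IWMV starts from majority voting, so $x_j^{(0)}=\operatorname{sign}\sum_{i\in W_j}X_{ij}$. In each round, worker $i$ gets weight $2\hat w_i-1$, where $\hat w_i$ is the worker's rate of agreement with the current predictions. In our notation,

$$
v_i^{(r)}=\frac1{n_i}\sum_{j\in A_i}X_{ij}x_j^{(r)},\qquad
h_j^{(r)}=\sum_{i\in W_j}v_i^{(r)}X_{ij},\qquad
x_j^{(r+1)}=\operatorname{sign}h_j^{(r)}. \tag{1}
$$

We call $h_j^{(r)}$ the *score* of item $j$. Each worker contributes at most 1 to a score in absolute value. Round 1 is Li and Yu's one-step rule. All results hold however ties are broken. A run that stops at a fixed point is regarded as constant from then on.

### 2.3 Performance metric

The error rate in round $r$ is

$$
\mathcal E_r=|S_r|/N,\qquad S_r=\{j:x_j^{(r)}=-1\}.
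$$

A statement holds *eventually* if it holds in all sufficiently late rounds.

Section 3 states the main results, and Section 4 derives the threshold and a bound for common designs. Section 5 explains how the failure arises. The proofs of the theorems are in the appendices.

## 3 Error rate bounds

### 3.1 Quantities that govern the bounds

Let $K=\max_j|W_j|$ be the largest number of labels on an item, and let $n=\max_i n_i$ be the largest workload. The *margin* of item $j$ is

$$
\tau_j=\frac{1}{\sqrt{|W_j|}}\sum_{i\in W_j}\mu_i .
$$

This is Li and Yu's normalized gap for majority voting, computed for item $j$ and its own workers. If $\tau_j\ge t>0$, the Cauchy–Schwarz inequality gives

$$
\sum_{i\in W_j}|\mu_i|\ \ge\ \sum_{i\in W_j}\mu_i^2\ \ge\ t^2. \tag{2}
$$

By Hoeffding's inequality, majority voting and the oracle bound-optimal rule, whose weights are the $\mu_i$, then each err on item $j$ with probability at most $e^{-t^2/2}$.

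A weight computed from $n_i$ labels has sampling variance up to $1/n_i$, which may exceed its signal $\mu_i^2$. We say that an instance has *noise index at most $B$*, where $B\ge0$, if

$$
\sum_{i\in W_j}\Big(\frac1{n_i}-\mu_i^2\Big)_+\ \le\ B\sum_{i\in W_j}\frac{|\mu_i|}{n_i}\qquad\text{for every item } j. \tag{3}
$$

For example, $B=0$ works if $n_i\mu_i^2\ge1$ for all workers. Corollary 5 gives other cases, including one with pure spammers.

### 3.2 Main results

The first theorem controls the whole trajectory, and therefore every stopping rule.

**Theorem 1 (Bounding the error rate of all iterates).** *Suppose that every item has margin at least $t>0$ and the noise index is at most $B$. Then*

$$
\mathbb E\Big[\max_{r\ge0}\mathcal E_r\Big]\ \le\ \frac{2n}{t^2}\left[K e^{-t^2/2}+8(B+2)\exp\Big(-\frac{t^2}{64(B+2)}\Big)\right].
$$

**Remark.** The proof allows any initialization, with $e^{-t^2/2}$ replaced by its mean error rate.

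The bounds for fixed rules have no factors $n$ and $K$, so one may hope to remove them here. The next two theorems show that this is impossible. We say that an instance *collapses at level $\delta$* if both of the following hold.

- With probability one, $\mathcal E_0\le\delta$ and $\mathcal E_1\le\delta$.
- With probability at least $1-\delta$, there are at least $(1-\delta)N$ items that received only correct labels and are eventually predicted wrongly.

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that for every $t\ge1$ there is an instance with the following properties:*

1. *every worker has accuracy greater than $1/2$;*
2. *every item has margin at least $t$, and the noise index is at most 1;*
3. *$K\le e^{Ct^2}$ and $n\le e^{Ct^2}$;*
4. *the instance collapses at level $e^{-t^2}$.*

This instance gives some items far more labels than others. At the price of a larger construction, the imbalance can be removed.

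**Theorem 3 (Lower bound with equally many labels per item).** *For every $t\ge1$ and $\delta\in(0,1)$, there are an integer $K$ and an instance with noise index at most 1 such that every item has exactly $K$ labels, every worker has accuracy at least $\frac12+\frac{t}{2\sqrt K}$, and the instance collapses at level $\delta$.*

**Remarks.**

1. On the instance of Theorem 3, Li and Yu's quantities for majority voting satisfy $t_1\ge t\sqrt{K/M}$, $\sigma^2=K/M$ and $c=M^{-1/2}$. Their mean error rate bound $\exp\{-t_1^2/(2\sigma^2+2ct_1/3)\}$ is therefore at most $e^{-3t^2/8}$. However small that bound is, it gives no guarantee for the final output of IWMV.
2. Their one-step theorem asks that the average accuracy exceed $1/2$ by a constant divided by the square root of the number of labels per item. On general assignments no such condition controls the final output, even if it is imposed on each worker.

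## 4 Applying the bounds to typical scenarios

Let $\rho(t,\Delta)$ be the supremum of $\mathbb E[\limsup_r\mathcal E_r]$ over all instances with margins at least $t$, noise index at most 1, and $K,n\le\Delta$.

**Corollary 4 (The critical margin).** *Let $C$ be as in Theorem 2, and let $\Delta\ge e^C$.*

1. *If $t\le\sqrt{(\ln\Delta)/C}$, then $\rho(t,\Delta)\ge1-2\Delta^{-1/C}$.*
2. *If $t\ge24\sqrt{\ln\Delta}$, then $\rho(t,\Delta)\le50/\Delta$.*

*Proof.* Theorem 2 with margin $\sqrt{(\ln\Delta)/C}$ gives a mean final error rate of at least $(1-\Delta^{-1/C})^2$. For the second claim, Theorem 1 gives $\rho(t,\Delta)\le50\Delta^2e^{-t^2/192}$ when $t\ge1$. ∎

**Remark.** A large constant margin makes majority voting accurate on every assignment. IWMV needs a margin of order $\sqrt{\ln\Delta}$. The same conclusion holds with any fixed bound $B\ge1$ on the noise index.

**Corollary 5 (Crowds of fixed average quality).** *Suppose that every item has exactly $K$ labels, from workers whose average skill is at least $\gamma>0$. Suppose also that either every skill is at least $\gamma$ or all workloads are equal. Then*

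$$
\mathbb E\Big[\max_{r\ge 0}\mathcal E_r\Big]\le\frac{50\,n}{\gamma^{3}}\,e^{-\gamma^3K/192}.
$$

*Proof.* In both cases $\sum_{i\in W_j}1/n_i\le\gamma^{-1}\sum_{i\in W_j}|\mu_i|/n_i$. Apply Theorem 1 with $B=1/\gamma$ and $t^2=\gamma^2K$, using $B+2\le3/\gamma$. ∎

**Remark.** For fixed $\gamma$, a mean error rate $\epsilon$ is thus reached with $O(\ln(n/\epsilon))$ labels per item, however poorly the assignment is connected. The case of equal workloads allows spammers and workers who are worse than chance.

## 5 How the iteration fails

Both constructions have three stages.

**(Step 1) A few items become unreliable.** IWMV rates a worker against labels that the worker helped to decide. A very weak worker who occasionally breaks a tie therefore gets a weight far above the worker's skill. In Theorem 2, many such workers meet on one item and turn its prediction into an almost fair coin. In Theorem 3, we start instead from rare errors of majority voting, held in place by small groups of perfect workers.

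**(Step 2) The errors become more likely than not.** If each product $X_{ij}X_{ij'}$ in (1) were replaced by its mean, the update would be monotone and odd. These are the two properties that make majority dynamics harmless, so this step must use the noise in the labels. We build an item that copies a wrong input without fail, but sometimes turns a correct input into a wrong output. This yields an item that is eventually wrong with probability above $1/2$.

**(Step 3) The errors spread.** A perfect worker who labels many independent items of that kind gets a negative weight. Such workers hold a small set of items wrong. These items drive a front through a long band of items labeled only by perfect workers, and the front reverses each item it passes. The band contains almost all items. This stage resembles the dynamic monopolies of Berger (2001) and the decoding waves of spatially coupled codes (Kudekar et al., 2011).

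## 6 Conclusions

We studied the final output of IWMV for binary labels under arbitrary task assignments, with the following findings.

1. Accuracy after one step does not carry over to the final output. IWMV can reverse almost every label in a correctly specified model whose workers are all better than chance.
2. For a bounded noise index, a margin of order $\sqrt{\ln\Delta}$ is necessary and sufficient to exclude this on all assignments.

The examples are worst-case constructions, far larger than real data sets, and their constants are not optimized. They use many rounds and negative weights, so they do not cover early stopping or weights truncated at zero. We do not know whether Theorem 1 needs the noise index, or whether Corollary 5 needs the factor $n$. The order of the critical margin with equally many labels per item is also open, as is the multi-class case.

## Appendix A. Proof of Theorem 1

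Both appendices use Hoeffding's bounds. If $\Sigma$ is a sum of $\ell$ independent signs, then for real $\theta$ and $z\ge0$,

$$
\mathbb E e^{\theta(\Sigma-\mathbb E\Sigma)}\le e^{\ell\theta^2/2},\qquad
\mathbb P\big(\pm(\Sigma-\mathbb E\Sigma)\ge z\big)\le e^{-z^2/(2\ell)}. \tag{4}
$$

For a set $S$ of items, put

$$
s_i=|A_i\cap S|,\qquad U_i=\sum_{j\in A_i\cap S}X_{ij},\qquad V_i=\sum_{j\in A_i\setminus S}X_{ij}.
$$

Define a random energy and a deterministic cut function by

$$
H(S)=\sum_i\frac{U_iV_i+|U_i|}{n_i},\qquad
\Gamma(S)=\sum_i\frac{\mu_i^2s_i(n_i-s_i)+|\mu_i|s_i}{n_i}.
$$

We show that $H$ never increases along the iteration, and that $H\ge\Gamma/2$ for all sets at once, up to a small additive error. Energy arguments for threshold dynamics go back to Goles and Olivos (1980). Counting cuts through spanning trees follows Karger (2000). Globerson et al. (2015) and Foster et al. (2017) use related counts to recover noisy labels on graphs.

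### A.1 The energy does not increase

**Lemma 6.** *For every $r$, $H(S_{r+1})\le H(S_r)\le K|S_0|$.*

*Proof.* Use unprimed symbols for round $r$ and primed symbols for round $r+1$. Let $a_i=n_iv_i=V_i-U_i$. Since $x'_jh_j=|h_j|$,

$$
\sum_i\frac{a_i(a_i'-a_i)}{n_i}=\sum_jh_j(x_j'-x_j)\ge0 .
$$

It follows that

$$
\sum_i\frac{a_i'^2-a_i^2}{n_i}\ge\sum_i\frac{(a_i'-a_i)^2}{n_i}.
$$

The sum $U_i+V_i$ does not depend on the round. Hence $a_i'^2-a_i^2=4(U_iV_i-U_i'V_i')$ and $a_i'-a_i=-2(U_i'-U_i)$. Because $U_i'-U_i$ is an integer, $(U_i'-U_i)^2\ge|U_i'|-|U_i|$. Substituting gives $H(S_{r+1})\le H(S_r)$.

Finally, every $S$ satisfies $H(S)\le\sum_is_i(n_i-s_i+1)/n_i\le\sum_is_i\le K|S|$. ∎

### A.2 The energy of a fixed set

**Lemma 7.** *Let $\lambda=1/(8(B+2))$. For every fixed $S$, $\mathbb Ee^{-\lambda H(S)}\le e^{-3\lambda\Gamma(S)/4}$.*

*Proof.* Workers with $s_i=0$ contribute nothing. Fix a worker with $s_i\ge1$ and drop the index. Write $m=n_i$ and $u=m-s$, and let $g$ be the worker's term in $\Gamma(S)$. Negating all of the worker's labels changes neither $UV$ nor $|U|$, so we may assume $\mu\ge0$.

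The worker's term in $H(S)$ is at least $Ub$, where

$$
b=\frac{V+1}{m}=\bar b+\frac{\zeta}{m},\qquad \bar b=\frac{\mu u+1}{m},\qquad\zeta=V-\mu u .
$$

Note that $g=\mu s\bar b$. By (4) and the inequality $b^2\le2\bar b^2+2\zeta^2/m^2$,

$$
\mathbb E[e^{-\lambda Ub}\mid V]\le e^{-\lambda\mu sb+\lambda^2sb^2/2}
\le e^{-\lambda g+\lambda^2s\bar b^2}\;e^{-\lambda\mu s\zeta/m}\;e^{\lambda^2s\zeta^2/m^2}.
$$

We bound the last two factors by Cauchy–Schwarz. First, (4) gives $\mathbb Ee^{-2\lambda\mu s\zeta/m}\le e^{2\lambda^2\mu^2s^2u/m^2}$. Second, let $\theta=2\lambda^2s/m^2$, so that $2\theta u\le1/2$. With an independent standard normal variable $\xi$,

$$
\mathbb Ee^{\theta\zeta^2}=\mathbb Ee^{\sqrt{2\theta}\,\xi\zeta}\le\mathbb Ee^{\theta u\xi^2}=(1-2\theta u)^{-1/2}\le e^{2\theta u}.
$$

Together these give

$$
\begin{aligned}
\ln\mathbb Ee^{-\lambda Ub}
&\le-\lambda g+\frac{\lambda^2}{m^2}\big[s(\mu u+1)^2+\mu^2s^2u+2su\big]\\
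&\le-\lambda g+2\lambda^2\Big[\frac{\mu^2su}{m}+\frac{s(u+1)}{m^2}\Big].
\end{aligned}
$$

We have $\mu^2s(u+1)/m\le g$, $u+1\le m$, and $1/m\le\mu^2+(1/m-\mu^2)_+$. The last bracket is therefore at most $2g+s(1/m-\mu^2)_+$.

Summing (3) over $j\in S$ gives $\sum_is_i(1/n_i-\mu_i^2)_+\le B\,\Gamma(S)$. Since the workers are independent,

$$
\ln\mathbb Ee^{-\lambda H(S)}\le-\lambda\Gamma(S)+2\lambda^2(B+2)\Gamma(S)=-\tfrac34\lambda\Gamma(S).\qquad∎
$$

### A.3 Counting sets with a small cut

**Lemma 8.** *For every $\beta>0$, $\sum_Se^{-\beta\Gamma(S)}\le(1+e^{-\beta t^2/2})^N$.*

*Proof.* We build a random tree on the items and one extra vertex, the root. Order the items uniformly at random. Independently, each item $j$ picks a worker $i\in W_j$ with probability proportional to $\mu_i^2$. By (2), this probability is at most $\mu_i^2/t^2$. The parent of $j$ is the item that immediately precedes it within $A_i$, or the root if $j$ is first in $A_i$. Parents precede their children, so this is a spanning tree. Given $i$, the parent of $j$ is uniform over the root and the other $n_i-1$ items of $A_i$.

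Let $\partial(S)$ count the tree edges with exactly one end in $S$. Then

$$
\mathbb E\,\partial(S)\le\sum_i\frac{\mu_i^2}{t^2}\cdot\frac{s_i(n_i-s_i+1)+(n_i-s_i)s_i}{n_i}\le\frac{2\Gamma(S)}{t^2}.
$$

By Jensen's inequality, $e^{-\beta\Gamma(S)}\le\mathbb Ee^{-\beta t^2\partial(S)/2}$. For a fixed tree, the map from $S$ to its set of cut edges is a bijection onto the subsets of the $N$ edges. Summing over $S$ proves the claim. ∎

### A.4 Completing the proof

Let $\Xi=\max_S\,[\Gamma(S)/2-H(S)]$. By Jensen's inequality and Lemmas 7 and 8,

$$
e^{\lambda\mathbb E\Xi}\le\sum_Se^{\lambda\Gamma(S)/2}\,\mathbb Ee^{-\lambda H(S)}\le\sum_Se^{-\lambda\Gamma(S)/4}\le\big(1+e^{-\lambda t^2/8}\big)^N .
$$

Hence $\mathbb E\Xi\le(N/\lambda)e^{-\lambda t^2/8}$.

By (2), $\Gamma(S)\ge\sum_i|\mu_i|s_i/n\ge t^2|S|/n$. Lemma 6 now gives, for all $r$ simultaneously,

$$
\frac{t^2}{n}|S_r|\le\Gamma(S_r)\le2H(S_r)+2\Xi\le2K|S_0|+2\Xi .
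$$

Take the maximum over $r$ and then expectations, and use $\mathbb E|S_0|\le Ne^{-t^2/2}$. This proves Theorem 1. ∎

## Appendix B. Proofs of Theorems 2 and 3

Fix $t\ge1$. Call an instance *admissible* if all margins are at least $t$, all skills are positive, and each worker has $\mu_i\ge2/3$ or $n_i\mu_i^2\ge1$. In either case $(1-n_i\mu_i^2)_+\le\mu_i$, so an admissible instance has noise index at most 1.

We use two elementary facts about margins. An item with $m$ workers, each of skill at least $\mu$, has margin at least $\mu\sqrt m$. Adding a perfect worker to an item does not lower its margin.

### B.1 From one wrong item to almost all

A *trigger with advantage $\alpha>0$* is an admissible instance with a distinguished item, its *output*, and an event $F$ determined by its labels, such that:

- $\mathbb P(F)\ge\frac12+\alpha$;
- on $F$, the output is eventually wrong in every larger instance in which the trigger's workers label nothing else and the only extra label on its items is one label on the output.

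**Lemma 9.** *Suppose that a trigger has $G$ items and advantage $\alpha$. Let $K>1+2/\alpha$ be even. Suppose that each item of the trigger has at most $K$ labels, and the output at most $K-1$. Then for every $\delta\in(0,1)$ there is an admissible instance that collapses at level $\delta$ and has workloads at most $(KG/(\alpha\delta))^{C_1}$, where $C_1$ is an absolute constant. It consists of copies of the trigger, each with one extra label on its output, and further items with exactly $K$ labels each. All added workers are perfect.*

*Proof.* Let $d=\lceil(C_0KG/(\alpha\delta))^4\rceil$ for a large absolute constant $C_0$, and let $b=d^2$.

*Construction.* Take teams $1,\dots,b^2$, each consisting of $K/2$ perfect workers.

- For each pair of teams $a<a'\le a+b$, create an item $(a,a')$, called a *link*, which is labeled by both teams.
- Give each worker of team $a$ a separate set of $2+(b+1-a)_+$ items, called *seeds*.
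- Give each seed $K-1$ further perfect workers. Each of them labels that seed and the outputs of $d$ new copies of the trigger.

For every team worker, the seeds and the links to lower teams number exactly $b+2$ in total. The worker's workload is at most $2b+2$. Links and seeds have $K$ perfect labels, and $K\ge t^2$ because the trigger is admissible. So the instance is admissible, and the workloads are as claimed.

There are at least $b(b^2-b)\ge b^3/2$ links and at most $2Kb^2$ seeds. At most $2K^2b^2dG$ items are not links, and at most $b^2$ links involve a team $a\le b$. Hence the links between teams above $b$ make up a fraction at least $1-6K^2G/d\ge1-\delta$ of all items.

*Rounds 0 and 1.* Every link is correct in round 0. A worker of a team above $b$ has at least $b$ links and only two seeds, and so has positive weight. The links between such teams are therefore correct in round 1. Thus $\mathcal E_0,\mathcal E_1\le\delta$.

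*The seeds become wrong.* Consider a worker who labels $d$ outputs. By Hoeffding's inequality, $F$ occurs in at least $(1+\alpha)d/2$ of these copies, except with probability $e^{-\alpha^2d/2}$. There are at most $2K^2d^4$ such workers. Since $\alpha^2d\ge\sqrt d$ and $K^2\le\delta d$, the total failure probability is at most $2\delta d^5e^{-\sqrt d/2}$, which is at most $\delta$ for large $C_0$.

If there is no failure, each such worker eventually has weight at most $(1-\alpha d)/(d+1)\le-\alpha/2$. Every seed then has score at most $1-(K-1)\alpha/2<0$.

*The links become wrong.* We use induction on $a+a'$. Consider a link $(a,a')$, and put $m=a'-a$. Suppose that, from some round on, all seeds and all links with a smaller sum are wrong.

A worker of team $a$ then has at least $(b+2)+(m-1)$ wrong items: the seeds, the links to lower teams, and the links $(a,a'')$ with $a<a''<a'$. A worker of team $a'$ has at least $b+2-m$ wrong items: the seeds and the links $(a'',a')$ with $a''<a$.

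A perfect worker with at most $2b+2$ items, of which at least $z$ are wrong, has weight at most $1-z/(b+1)$. The weights of one worker from each of the two teams therefore sum to at most

$$
2-\frac{(b+1+m)+(b+2-m)}{b+1}=-\frac1{b+1}.
$$

So $(a,a')$ has a negative score from that round on. By induction, all links are eventually wrong. ∎

### B.2 The preparation for the constructions

It remains to build triggers. Let $k\ge18$ be a multiple of 6, and let $R=6^k$.

**Typical averages.** Call an average of $\ell$ independent signs *typical* if it is within $\ell^{-1/3}$ of its mean. By (4), this fails with probability at most $2e^{-\ell^{1/3}/2}$. Including one more arbitrary sign moves an average of $\ell$ signs by at most $2/(\ell+1)\le\ell^{-1/3}$.

**Frozen items.** A *private* worker labels only one item $j$, and by (1) contributes exactly $x_j^{(r)}$ to its score. An item with at least two private workers and just one other worker therefore keeps its majority vote forever. If its private workers are perfect, the item is always correct, and we call it an *anchor*.

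**Rectifiers.** A *rectifier* is an item $o$ with the following workers:

- $k/2$ perfect workers, each of whom labels $o$ and two items called *inputs*;
- $k$ workers of skill $2/3$, each of whom labels $o$, $R$ inputs and $R$ anchors.

All these inputs and anchors are distinct, so there are at most $R^2$ inputs. Let $Y_o$ be the sum of $X_{io}$ over the $k$ imperfect workers. Then

$$
\mathbb P(Y_o=-k)=1/R,\qquad \mathbb P(Y_o<0)\le e^{-2k/9}\le e^{-4}.
$$

The rectifier is *typical* if, for each imperfect worker, the averages of $X_{ij}$ over that worker's inputs and over that worker's anchors are both typical.

**Lemma 10.** *Let $o$ be a typical rectifier whose inputs eventually all have the value $\sigma\in\{\pm1\}$. Suppose that any further workers of $o$ together contribute at most $k/6-2$ to its score in absolute value.*

1. *If $\sigma=-1$ or $Y_o=-k$, then $o$ is eventually wrong.*
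2. *If $\sigma=+1$ and $Y_o\ge0$, then $o$ is eventually correct.*

*Proof.* Eventually each imperfect worker has weight within $2R^{-1/3}\le1/k$ of $(\sigma+1)/3$. Together these workers contribute $(\sigma+1)Y_o/3$, up to an error of 1.

Each perfect worker has weight $(2\sigma+x_o)/3$. Together they contribute $\sigma z$ for some $z\in[k/6,k/2]$. The score is thus within $k/6-1$ of

$$
\sigma z+(\sigma+1)Y_o/3 .
$$

This quantity is at most $-k/6$ in case 1 and at least $k/6$ in case 2. ∎

### B.3 Proof of Theorem 2

Take $k=18\lceil t^2\rceil$, $\eta=tR^{-35}$ and $\ell=(2R^{70})^3$. In this subsection each anchor has $2k$ private workers.

**Items that inflate a weight.** A *decoy* is an item with $2k$ private workers of skill $2/3$ and one other worker $i$, of skill $\eta$. It is frozen, and its margin is at least $(4k/3)/\sqrt{3k}\ge t$.

Let $\Sigma$ be the sum of the private workers' signs on a decoy $j$, so that $x_j=\operatorname{sign}(\Sigma+X_{ij})$. Since $\Sigma$ is even,

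$$
\iota:=\mathbb E[X_{ij}x_j]=\mathbb P(\Sigma=0)+\eta\big(\mathbb P(\Sigma>0)-\mathbb P(\Sigma<0)\big)\ge(10/36)^k\ge1/R .
$$

Here $(10/36)^k$ is the probability that, in a fixed pairing of the private workers, every pair disagrees.

**The trigger.**

1. Create $R^4$ items, called *coins*. Each coin has its own $R^{70}$ workers of skill $\eta$. Each of these workers labels the coin and $\ell$ new frozen items. These items are decoys for $R^{28}$ of the coin's workers, and anchors for the others.
2. The output is a rectifier $o$.
3. Each input of $o$ has $R^4+2$ perfect workers of its own, each of whom labels that input and all the coins.

Coins have margin at least $\eta R^{35}=t$. The inputs and the output have at least $k$ workers each, all of skill at least $2/3$. Anchors have larger margins than decoys, and $\ell\eta^2\ge1$. So the instance is admissible. It has at most $R^{285}$ items, each with fewer than $R^{71}$ labels.

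**The dynamics.** For a coin $c$, let $T_c$ be the sum of $X_{ic}$ over its workers who label decoys. Let $T_c'$ be the sum over its workers who label anchors. Put

$$
\sigma=\operatorname{sign}\sum_c\operatorname{sign}T_c ,
$$

where $\operatorname{sign}0=0$ in this formula. Let $\mathcal G$ be the event that all of the following hold:

- (a) the rectifier is typical, and for each worker of skill $\eta$ the average of $X_{ij}x_j$ over that worker's frozen items is typical;
- (b) $|T_c|\ge R^8$ and $|\eta T_c'|\le R^6$ for every coin;
- (c) $\sigma\ne0$.

On $\mathcal G$, in every round, each worker of skill $\eta$ has weight within $2\ell^{-1/3}=R^{-70}$ of $\iota$ if the worker labels decoys, and of $\eta$ otherwise. A coin has at most $2R^6$ perfect workers. Its score is therefore within $1+3R^6$ of $\iota T_c$, while $|\iota T_c|\ge R^7$. So $x_c=\operatorname{sign}T_c$ from round 1 on.

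The number of coins is even, so their sum has sign $\sigma$ and absolute value at least 2. Each worker in part 3 then has a weight of sign $\sigma$ and absolute value at least $1/(R^4+1)$. On each input, these $R^4+2$ workers outweigh the one remaining worker. Hence all inputs equal $\sigma$ from round 2 on.

An extra label on $o$ contributes at most $1\le k/6-2$. By Lemma 10, the output is eventually wrong on

$$
F=\mathcal G\cap\{\sigma\ne+1\ \text{ or }\ Y_o=-k\}.
$$

**The probability of $F$.** Let $\mathbb P'$ be the law under which the $R^{32}$ signs in the sums $T_c$ are fair and all other labels keep their laws. Its total variation distance from $\mathbb P$ is at most $R^{32}\eta\le R^{-2}$.

Under $\mathbb P'$, the variable $\sigma$ is symmetric and independent of $Y_o$. Therefore

$$
\mathbb P'(\sigma\ne+1\text{ or }Y_o=-k)\ge\frac12+\frac1{2R}.
$$

We now bound the failure probabilities of (a)–(c) under $\mathbb P'$. Recall that a sum of $m$ fair signs takes any given value with probability at most $m^{-1/2}$.

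- Condition (a) fails with probability at most $4ke^{-R^{1/3}/2}+2R^{74}e^{-R^{70}}\le R^{-2}$.
- Some $|T_c|$ is below $R^8$ with probability at most $R^4\cdot2R^8\cdot R^{-14}=2R^{-2}$.
- Since $\mathbb E(\eta T'_c)^2\le t^2+t^4\le R$, some $|\eta T_c'|$ exceeds $R^6$ with probability at most $R^{-7}$.
- Given that no $T_c$ vanishes, their signs are independent and fair. So (b) holds and (c) fails with probability at most $R^{-2}$.

Altogether,

$$
\mathbb P(F)\ge\frac12+\frac1{2R}-\frac6{R^2}\ge\frac12+\frac1{4R}.
$$

Apply Lemma 9 with $\alpha=1/(4R)$, $K=R^{71}$ and $\delta=e^{-t^2}$. Since $R\le6^{36t^2}$, both $K$ and the workloads are at most $e^{Ct^2}$. This proves Theorem 2. ∎

### B.4 Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function, and let $p=\Phi(-t-2)^3$. Fix an integer $D\ge1$ with $(1-p)^{2^D}\le1/8$. We will choose $k$ large in terms of $t$, and then choose an even perfect square $K$ large in terms of $k$. Put $\eta=t/\sqrt K$. In this subsection each anchor has $K-1$ private workers.

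**The trigger.** Create $2^D$ *sources*. A source is a triple of items together with $\sqrt K$ perfect workers who label exactly these three items.

Arrange the sources as the leaves of a complete binary tree. For the set $I$ of sources below a node, define an *$I$-item* recursively.

- If $I$ is a single source, an $I$-item has $k$ perfect workers. Each of them labels the item and the three items of the source.
- If $I$ has halves $I_1$ and $I_2$, an $I$-item has $kR$ perfect workers. Each of them labels the item and two new *groups* of $R^3$ rectifiers. The inputs of the first group are new $I_1$-items, and those of the second group are new $I_2$-items.

The output is an $I$-item for the set of all sources. Only the sources are shared in this recursion. Each $I$-item or rectifier other than the output is therefore labeled by exactly one worker from the next stage. Each level of the recursion multiplies the number of these items by at most $R^7$, so there are at most $R^{7D}$ of them.

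Finally, add *padding* workers of skill $\eta$ to every item that is not an anchor, until it has $K$ labels ($K-1$ for the output). Each padding worker labels that item and $(2K)^3$ new anchors. For large $K$, all skills are at least $\eta$ and the instance is admissible.

**The event $F$.** Let $T_j$ be the sum of $X_{ij}$ over the padding workers of a padded item $j$. Let $F$ be the event that all of the following hold:

- (a) every rectifier is typical;
- (b) in every group, a fraction at least $1/(2R)$ of the rectifiers have $Y_o=-k$, and a fraction at least $3/4$ have $Y_o\ge0$;
- (c) $|\eta T_j|\le k/6-4$ for every padded item;
- (d) each padding worker's average of $X_{ij}$ over that worker's anchors is typical;
- (e) in some source, all three items have $\sum_{i\in W_j}X_{ij}<0$.

Condition (a) fails with probability at most $4ke^{-R^{1/3}/2}$ per rectifier. By Hoeffding's inequality, (b) fails with probability at most $2e^{-R/2}$ per group. Since $0\le\mathbb E[\eta T_j]\le t^2$, condition (c) fails with probability at most $2e^{-k^2/(288t^2)}$ per item once $k/12\ge t^2+4$.

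For fixed $D$ there are $e^{O(k)}$ of these events, and none of the bounds depends on $K$. Fix $k$ so large that (a)–(c) fail with total probability at most $1/16$.

Now let $K\to\infty$. Condition (d) concerns $O(K)$ averages, each of which fails with probability at most $2e^{-K}$. So it fails with probability at most $1/16$ for large $K$.

A source item has $\sqrt K+O(1)$ perfect workers, and its other workers have skill $\eta$. By the central limit theorem, $K^{-1/2}\sum_{i\in W_j}X_{ij}$ converges in law to a normal variable with mean $t+1$ and variance 1. These sums are independent across items. For large $K$, each source therefore satisfies the requirement in (e) with probability at least $p$, and (e) fails with probability at most $1/8$. Thus $\mathbb P(F)\ge3/4$.

**The dynamics on $F$.** By (d), each padding weight is always within $1/K$ of $\eta$. By (c), padding then contributes at most $k/6-3$ in absolute value to the score of any padded item. Together with the one worker from the next stage, or the extra label on the output, this is at most $k/6-2$.

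In a source $s$, the $\sqrt K$ common workers contribute at least $\sqrt K/3$ to each score, in the direction of the triple's majority. All other contributions are bounded independently of $K$. For large $K$, the three items therefore share a constant value $\sigma_s$ from round 1 on, namely the majority of their initial values.

We claim that every $I$-item eventually has the value $\sigma_I=\min_{s\in I}\sigma_s$.

If $I=\{s\}$, each of the item's $k$ perfect workers has a weight of sign $\sigma_s$ and absolute value at least $1/2$. Since $k/2>k/6-2$, the claim holds.

Now suppose that the claim holds for the two halves of $I$. By Lemma 10 and (b), a group whose inputs equal $-1$ eventually has sum $-R^3$. A group whose inputs equal $+1$ eventually has its sum in $[R^3/2,\,R^3-R^2]$. Each of the $kR$ perfect workers of an $I$-item therefore eventually has weight

$$
v\ge\frac{R^3-1}{2R^3+1}\ge\frac13\quad\text{if }\sigma_I=+1,\qquad
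v\le\frac{1-R^2}{2R^3+1}\le-\frac1{3R}\quad\text{if }\sigma_I=-1 .
$$

Together they contribute at least $k/3>k/6-2$ in the direction $\sigma_I$. This proves the claim.

By (e), some $\sigma_s$ equals $-1$, so the output is eventually wrong. We have built a trigger with advantage $1/4$. Lemma 9, with the same $K$, gives an instance that collapses at level $\delta$, in which every item has exactly $K$ labels and every skill is at least $t/\sqrt K$. This proves Theorem 3. ∎
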